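\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\tail}{\mathsf{tail}}
\newcommand{\heavy}{\mathrm{heavy}}
\newcommand{\suspect}{\mathrm{suspect}}
\newcommand{\est}{\mathsf{est}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}
\newcommand{\algo}[2]{\begin{center}\fbox{\parbox{0.94\linewidth}{\textbf{#1}\par #2}}\end{center}}

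\title{On the Fine-Grained Robustness of Linear Sketches\\ for Heavy Hitters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the size of a linear sketch that recovers the $\ell_2$-$k$-heavy hitters of adaptively chosen vectors. Suppose that each key is nearly heavy in at most $\lambda$ queries, that this happens at most $\Lambda$ times over all keys, and that at most $\mu$ queries have such a key. Cohen, Lyu, Nelson, Sarl\'os, Shechner and Stemmer showed that size $\Ot(k\sqrt{\lambda}+\sqrt{k\Lambda})$ suffices. We give a sketch and an estimator of size
\[
\Ot\bigl(k+\sqrt{k\lambda}+(k\Lambda)^{1/3}+\sqrt{\mu}\bigr),
\]
and attacks showing that every linear sketch with the same guarantee needs all four terms. The last term disappears when the inputs are normalized. In that case, if no key is used too often, the number of supported queries is cubic in the sketch size rather than quadratic.
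\end{abstract}

\section{Introduction}

A linear sketch replaces a vector $v\in\R^n$ by a few random linear measurements $Av$. Its classical analysis needs $v$ to be independent of $A$. This fails when one matrix serves many inputs and later inputs are influenced by earlier answers, whether through feedback or through an attack. Every answer then reveals something about $A$, and the sketch has to be larger.

We study how much larger for the $\ell_2$-heavy hitters problem. A key $i$ is a $k$-heavy hitter of $v$ if $v[i]^2>\tail_k(v)^2/k$, where $\tail_k(v)$ is the Euclidean norm of $v$ without its $k$ largest entries in magnitude. For non-adaptive inputs, \texttt{CountSketch}~\cite{CCF} finds these keys from $\Ot(k)$ measurements. The adaptive setting is the following game. A matrix $A$ is drawn once, and in each of $m$ rounds:
\begin{itemize}
\item The \texttt{Analyst} picks a query $v\in\R^n$, knowing all earlier answers.
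\item The estimator receives $Av$ and answers. It knows $A$ and may keep a state, but it never sees $v$.
\end{itemize}
The \emph{size} of the sketch is the number of rows of $A$.

The differential privacy wrapper of Hassidim et al.~\cite{HKMMS} gives size $\Ot(k^{1.5}\sqrt m)$. Cohen, Lyu, Nelson, Sarl\'os, Shechner and Stemmer~\cite{CLNSSS} reduced this to $\Ot(k\sqrt m)$. Their main theorem is finer, because it charges a query only for its \emph{suspects}, the keys that are heavy or nearly so. Let $\lambda$ be the largest number of queries in which one key is a suspect, and let $\Lambda$ be the total number of suspects over all queries. Their size is\footnote{The definition of $\lambda_Q$ in the February 2022 version of~\cite{CLNSSS} is printed with a minimum. The proof there, when it bounds the fraction of useful buckets, uses bounds on both quantities, so we read it as a maximum. The attack of Section~\ref{sec:cubic} has $\lambda=1$ and shows that no bound in terms of $k$ and $\lambda$ alone is possible.}
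\begin{equation}\label{eq:old}
\Ot\bigl(k\sqrt{\lambda_Q}\bigr)=\Ot\bigl(k\sqrt\lambda+\sqrt{k\Lambda}\bigr),\qquad\text{where }\lambda_Q=\Theta(\max\{\lambda,\Lambda/k\}),
\end{equation}
and $m$ enters only through logarithms. We ask whether \eqref{eq:old} is the right dependence on these loads.

\subsection{Our Contributions}

Let $\mu\le\min\{m,\Lambda\}$ be the number of queries that have at least one suspect.

\begin{enumerate}
\item We design a robust estimator for a Gaussian sketch of size
\begin{equation}\label{eq:new}
\Ot\bigl(k+\sqrt{k\lambda}+(k\Lambda)^{1/3}+\sqrt\mu\bigr)
\end{equation}
(Theorem~\ref{thm:main}). Like the estimator of~\cite{CLNSSS}, it reports all heavy hitters and only suspects, and it estimates their values. Up to logarithmic factors, \eqref{eq:new} is never larger than \eqref{eq:old}, and it improves the dependence on both loads.

\item The term $\sqrt\mu$ pays only for finding the scale of a query. It is not needed when the tail norm is known approximately. For constant $k$, a sketch of size $d$ then answers $\widetilde\Omega(d^3)$ adaptive queries, each with a heavy hitter, provided that $\lambda\le d^2/\mathrm{polylog}$.

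\item We show that \eqref{eq:new} is optimal up to logarithmic factors for every combination of $k,\lambda,\Lambda,\mu$, and that so is the bound without $\sqrt\mu$ for normalized inputs (Theorem~\ref{thm:lower}). The attacks apply to all linear sketches and all estimators.
\end{enumerate}

\begin{center}
\begin{tabular}{lcc}
\toprule
Regime (logarithmic factors omitted) & \cite{CLNSSS} & This paper\\
\midrule
Any sequence, in terms of $\lambda_Q$ alone & $k\sqrt{\lambda_Q}$ & $k+\sqrt{k\lambda_Q}$\\
$m\ge k^4$ queries and $\lambda\le m/k$ & $k\sqrt m$ & $\sqrt m$\\
Normalized inputs, $k=O(1)$ and $\lambda\le m^{2/3}$ & $\sqrt m$ & $m^{1/3}$\\
\bottomrule
\end{tabular}
\end{center}

The improvement is in sketch size, and it has costs. Our matrix is dense, and our estimator uses polynomial time and memory. Our logarithmic factors depend on the numerical range of the inputs, which \cite{CLNSSS} restricts only for estimating values. We strengthen the guarantee of their threshold estimator, and do not treat its flip-number variant for streams.

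\subsubsection{Our robust estimator}

The core task is to decide whether $v[h]$ exceeds a threshold, for a unit vector $v$ and with accuracy $\alpha\approx1/\sqrt k$. We use a logarithmic number of independent Gaussian matrices, called levels. Each gives an estimate of $v[h]$. The bottom level is used most and becomes the most biased, while the top level is hardly used and stays accurate. For each key and each pair of adjacent levels, a perceptron learns the difference of the two estimates. The answer is the bottom estimate plus the learned differences. There are three difficulties.

\paragraph{First challenge.} The transcript reveals too much for a row of the matrix to be differentially private. We instead write the matrix as $A=A^\circ+E$, with $A^\circ$ independent of the transcript, and bound $E$ by the gradient of the log-likelihood of the transcript. The Frobenius norm of $E$ is large, but it only governs the number of perceptron mistakes. The operator norm is what must stay small.

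\paragraph{Second challenge.} The analyst can make the operator norm large by testing many different keys against one direction. We therefore sample a few of the tests that fire, and project their vectors out of the sketch. A direction that is tested often is soon removed. The projection also biases the estimates, and the same perceptrons learn this bias.

\paragraph{Third challenge.} The projections change over time, so each perceptron has a moving target. The successive changes of a projection are orthogonal. We use this by running the perceptron on all dyadic time scales at once.

\subsubsection{Related work}

Hardt and Woodruff~\cite{HW} gave the first attack on general linear sketches. Quadratic attacks were found for \texttt{CountSketch} in~\cite{CNSS} and for norm estimation in~\cite{ACS}. Cohen and Stemmer~\cite{CS} recently showed that a quadratic number of norm queries defeats every linear sketch with every estimator. Our attacks use the signal-plus-noise queries of these works, and their observation that correct answers correlate with the noise. The terms $\sqrt{k\lambda}$ and $\sqrt\mu$ of our lower bound are analogues of~\cite{CS}, included for completeness. The cubic attack is the new part. For cardinality sketches, Cohen, Singhal and Stemmer~\cite{CSS} pass the quadratic barrier when each key occurs in few queries. In our setting every key may be nonzero in every query.

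Gribelyuk et al.~\cite{GLWYZ} solve heavy hitters on adaptive turnstile streams in space $\mathrm{poly}(k,\log n)$. Their algorithm sees the updates and draws new matrices as it runs, so it does not apply to the game above. The closest work in technique is~\cite{GLLMWYZ}, which answers $T$ adaptive statistical queries with $\Ot(\sqrt T/\alpha+1/\alpha^2)$ samples. We take from it the idea of a hierarchy of estimators that learn from each other's corrections, and of capping the corrections before proving that the caps are not reached. Its bound alone does not improve the worst case of \eqref{eq:old}, since $km$ values at accuracy $1/\sqrt k$ again cost $k\sqrt m$.

Paying only for tests that fire is the sparse vector principle, as in~\cite{CLNSSS}. Our mistake bound follows Novikoff~\cite{Nov}, with a Rademacher--Menshov decomposition of time. Sampling vectors by their residual norm comes from low-rank approximation~\cite{DRVW}. The decomposition $A=A^\circ+E$ is a form of the Gaussian transport-information inequality~\cite{OV,KMP}.

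\section{Preliminaries}

We write $e_h$ for the unit vector of key $h$, $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. A \emph{Gaussian matrix} with $d$ rows has i.i.d.\ $N(0,1/d)$ entries. The \emph{distortion} of $A$ on a subspace is the maximum of $|\,\|Ax\|-1|$ over its unit vectors $x$.

\begin{definition}[heavy hitters and suspects]
Let $\heavy(v)$ be the set of $k$-heavy hitters of $v$, and $\suspect(v)$ the set of its $4k$-heavy hitters. A reported set is \emph{correct} if it contains $\heavy(v)$ and is contained in $\suspect(v)$. The vector $v$ is \emph{normalized} if $\tail_k(v)\in[0.99,1.01]$.
\end{definition}

There are at most $8k$ suspects, so a correct set has $O(k)$ keys.

\begin{definition}[loads]
A query sequence has \emph{loads at most} $(\lambda,\Lambda,\mu)$ if every key is a suspect of at most $\lambda$ queries, the sizes of the suspect sets sum to at most $\Lambda$, and at most $\mu$ of these sets are nonempty.
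\end{definition}

\begin{remark}
In~\cite{CLNSSS} a key is a suspect if it agrees in sign with a random bucket containing it with probability at least $59/60$, at width $b=900k$. A $4k$-heavy hitter does so with probability at least $1-8k/b$, by a union bound over the $4k$ largest keys and Chebyshev's inequality for the others. So our loads are no larger than theirs.
\end{remark}

A \emph{coin with logit} $f$ succeeds with probability $1/(1+e^{-f})$. Suppose that coins are tossed adaptively, with logits $f_t(A)$, success probabilities $\pi_t$ and outcomes $b_t\in\{0,1\}$, where the function $f_t$ is determined by the earlier outcomes. The gradient in $A$ of the log-probability of the outcomes, called the \emph{score}, is then
\begin{equation}\label{eq:score}
\sum_t(b_t-\pi_t)\nabla f_t(A).
\end{equation}

\section{Robust Estimators}

\begin{theorem}\label{thm:main}
Let $n,k,m,\lambda,\Lambda,\mu$ be positive integers, $M\ge2$ and $\beta\in(0,1/2)$. There is a linear sketch of size
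\[
\bigl(k+\sqrt{k\lambda}+(k\Lambda)^{1/3}+\sqrt\mu\bigr)\cdot\log^{O(1)}(nmM/\beta)
\]
and an estimator with the following guarantee. For every analyst that makes at most $m$ queries in $[-M,M]^n$, with probability at least $1-\beta$, as long as the loads are at most $(\lambda,\Lambda,\mu)$, every query $v$ is answered by a vector $\hat v$ with
\[
\|\hat v-v\|_\infty\le\max\Bigl\{\frac{\tail_k(v)}{\sqrt k},\frac1M\Bigr\}\qquad\text{and}\qquad\supp(\hat v)\subseteq\suspect(v).
\]
If all queries are promised to be normalized, the term $\sqrt\mu$ can be omitted.
\end{theorem}

In particular $\supp(\hat v)$ is correct whenever the heavy hitters have magnitude above $1/M$, for example for integer inputs.

\subsection{The Coordinate Monitor}

The estimator is built on a \emph{coordinate monitor} with accuracy $\alpha\in(0,1)$. A call to the monitor is a triple $(h,v,\tau)$, of which it sees $h$, $\tau$ and the sketch of $v$. The answer $\top$ is correct if $v[h]>\tau-\alpha$, and the answer $\bot$ is correct if $v[h]<\tau+\alpha$.

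Fix integers $\lambda,\Lambda\le m_0$. A call is \emph{admissible} if $\|v\|\le1$ and $|\tau|\le1$, and if it is preceded by fewer than $m_0$ calls, fewer than $\Lambda$ answers $\top$, and fewer than $\lambda$ answers $\top$ for its key.

\paragraph{Parameters.} Let $C_1$ be a large constant, and let $C_2$ be large in terms of $C_1$. Set
\begin{gather*}
H=\Bigl\lceil C_2\log\frac{2nm_0}{\alpha\beta}\Bigr\rceil,\qquad K=H^{C_1},\qquad
d=\Bigl\lceil K^2\Bigl(\frac1{\alpha^2}+\frac{\sqrt\lambda}{\alpha}+\Bigl(\frac{\Lambda}{\alpha^2}\Bigr)^{1/3}\Bigr)\Bigr\rceil,\\
L=(\alpha d/K)^2,\qquad r_j=2^{-j}d/K,\qquad \delta=\frac{\alpha}{6H},\qquad \eta=\frac{\delta}{2(H+1)}.
\end{gather*}
Let $J$ be the least $j$ with $r_j\le\alpha^2/K$. Then $J\le H$ and $\Lambda+d^2<2^H-1$. Moreover, for $0\le j\le J$,
\begin{equation}\label{eq:params}
L\ge K^2(\lambda+\alpha^{-2}),\qquad Lr_0\ge K^3\Lambda,\qquad Lr_j\ge K/2,\qquad r_j\ge1/d.
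\end{equation}

\paragraph{State.} The sketch consists of independent Gaussian matrices $A_0,\dots,A_J$, each with $d$ rows. The monitor keeps a clock, initially $0$, and subspaces $U_0\supseteq\dots\supseteq U_J$ of $\R^n$, initially $\{0\}$. Let $P_j$ be the orthogonal projection of $\R^d$ onto $(A_jU_j)^\perp$, and define
\[
\langle p,v\rangle_j=\langle P_jA_jp,\,P_jA_jv\rangle,\qquad c_j=\frac{d}{d-\dim U_j},\qquad \est_j(h,v)=c_j\langle e_h,v\rangle_j .
\]
The monitor also keeps a list of \emph{corrections}. A correction made at clock value $s$ has a level $j\ge1$, a key $h_s$ and a vector $v_s$. Let $\cD$ be the set of dyadic subintervals of $\{0,\dots,2^H-1\}$, and let $\nu(s,t)$ be the number of them that contain both $s$ and $t$. At clock value $t$, the learned vector of level $j$ and key $h$ is
\[
q_{j,h}=\eta\sum_s\nu(s,t)\,v_s,
\]
where $s$ runs over the earlier corrections of level $j$ with $h_s=h$.

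\algo{Test with vectors $p_0,\dots,p_J$, input $v$ and threshold $\tau$ (unspecified $p_j$ are $0$)}{
Toss a coin with logit $(H^2/\delta)\bigl(\sum_j\langle p_j,v\rangle_j-\tau\bigr)$. If it succeeds, the test \emph{fires}, and then:
\begin{enumerate}
\item For every $j$ with $r_j\ge1$, toss an \emph{insertion coin} with logit $\ln\bigl((\langle p_j,p_j\rangle_j+2^{-H})/L\bigr)$.
\item For every $j$ whose insertion coin succeeded, add $p_j$ and $v$ to each of $U_0,\dots,U_j$.
\item Advance the clock. Abort if it reaches $2^H-1$ or if $\dim U_0>d/2$.
\end{enumerate}}

\algo{Algorithm 1: the coordinate monitor on a call $(h,v,\tau)$}{
\begin{enumerate}
\item For $j=1,\dots,J$ and $\sigma=\pm1$, run the test with $p_j=c_je_h-q_{j,h}$, $p_{j-1}=-c_{j-1}e_h$, input $\sigma v$ and threshold $2\delta$. If it fires at clock value $t$, record a correction of level $j$ with $h_t=h$ and $v_t=\sigma v$, and restart Step 1.
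\item Run the test with $p_0=c_0e_h$, $p_j=q_{j,h}$ for $j\ge1$, input $v$ and threshold $\tau$. Answer $\top$ if it fires and $\bot$ otherwise.
\end{enumerate}}

Every vector above is a known linear combination of the $e_h$ and the inputs, so the monitor can store its sketch instead. Almost surely $\dim U_j=\dim A_jU_j$, so $c_j$ can be computed as well. Note that $U_J$ is always $\{0\}$, and that a test that does not fire leaves the state unchanged.

\begin{theorem}\label{thm:monitor}
Consider a caller that makes only admissible calls and sees the outcome of every coin. With probability $1-e^{-\Omega(H^2)}$, Algorithm 1 does not abort, makes at most $d^2$ corrections, and answers every call correctly.
\end{theorem}

\subsection{The Heavy Hitters Estimator}

The estimator removes large entries one scale at a time. The scales are the numbers $\theta=M/1.1^i$, $i\ge0$, that are at least $1/(2M)$. Let $S=O(\log M)$ be their number. We may assume that $k\le n$, that $\lambda,\mu\le m$, and that $\Lambda\le nm$.

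One monitor serves all queries. It has accuracy $\alpha=1/(20\sqrt k)$, budgets $S\lambda+1$ and $S\Lambda+1$, and $m_0=2nSm$. With $H,K,d$ its parameters, the sketch includes one more Gaussian matrix $B$, which has $\lceil K\sqrt{N}\rceil$ rows for $N=S\mu+d^2+1$.

\algo{Algorithm 2: the estimator on a query $v$}{
Set $\hat v=0$. For each scale $\theta$, in decreasing order, perform the following \emph{stage}.
\begin{enumerate}
\item Let $x=v-\hat v$. Skip the stage if $|\supp(\hat v)|>4k$.
\item Toss a \emph{gate coin} with logit $100H^2\ln\bigl(\sqrt{3.1k}\,\theta/\|Bx\|\bigr)$, which succeeds if $Bx=0$. Skip the stage if the coin fails.
\item For every key $h$ and $\sigma=\pm1$, call the monitor on $\bigl(h,\ \sigma x/(2\sqrt k\,\theta),\ 1/(2\sqrt k)\bigr)$. If it answers $\top$, add $\sigma\theta$ to $\hat v[h]$. The vector $x$ stays fixed during this step.
\end{enumerate}
Return $\hat v$ after the last stage.}

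\section{Proofs for the coordinate monitor}

We write $a\lesssim b$ if $a\le H^cb$ for an absolute constant $c$ that does not depend on $C_1$. Thus a factor $\sqrt K$ dominates every hidden factor. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $e^{-\Omega(H^2)}$. This is preserved by union bounds over $e^{O(H)}$ events.

\subsection{Tools}

The first tool replaces the generalization theorem of differential privacy. We prove it in Appendix~\ref{app}.

\begin{lemma}[decoupling]\label{lem:decouple}
Let $X\sim N(0,\gamma\,\Id)$, and let $Y$ take finitely many values. Suppose that each $V_y(x)=\ln\Pr[Y=y\mid X=x]$ is Lipschitz. On an extension of the probability space there is $X^\circ\sim N(0,\gamma\,\Id)$, independent of $Y$, such that every nonnegative convex function $\Phi$ satisfies
\[
\E\,\Phi(X-X^\circ)\le\E\,\Phi\bigl(\gamma\nabla V_Y(X)\bigr).
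\]
\end{lemma}

We use it with $\Phi=\max\{\|\cdot\|_*-1,0\}$ for a norm $\|\cdot\|_*$. By Markov's inequality, if $\|\gamma\nabla V_Y(X)\|_*$ is at most $e^{O(H)}$ always and at most $1$ w.o.p., then $\|X-X^\circ\|_*\le2$ w.o.p.

\begin{lemma}[matrix martingales \cite{Tropp}]\label{lem:mart}
Let $b_t$ be a finite adapted sequence of bits with conditional means $\pi_t$. Let $Y_t$ and $Z_t$ be predictable matrices of dimensions $e^{O(H)}$, and fix $R,V>0$.
\begin{enumerate}
\item[(a)] If $0\preceq Y_t\preceq R\,\Id$, then w.o.p.\ each of $\|\sum b_tY_t\|$ and $\|\sum\pi_tY_t\|$ is at most twice the other plus $2RH^2$.
\item[(b)] If $\|Z_t\|\le R$, then w.o.p.\ the following holds. If $\|\sum\pi_tZ_tZ_t^\top\|$ and $\|\sum\pi_tZ_t^\top Z_t\|$ are at most $V$, then $\|\sum(b_t-\pi_t)Z_t\|\le(\sqrt V+R)H^2$.
\end{enumerate}
\end{lemma}

Part (b) is the rectangular matrix Freedman inequality. Viewing $Z_t$ as a vector, it also holds for the Frobenius norm, with variance $\sum\pi_t\|Z_t\|_F^2$. Part (a) follows from the trace-exponential supermartingale of~\cite{Tropp}, since $\ln\E e^{X}\preceq2\,\E X$ and $\ln\E e^{-X}\preceq-\frac12\E X$ when $0\preceq X\preceq\Id$.

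We also use two standard Gaussian estimates~\cite{Ver}. A Gaussian matrix with $d$ rows w.o.p.\ has distortion at most $(\sqrt{u}+H)/\sqrt d$ on a fixed subspace of dimension $u$. For $g\sim N(0,\Id)$ and a fixed matrix $Q$, w.o.p.\ $|g^\top Qg-\tr Q|\le H^2\|Q\|_F$ (Hanson--Wright).

The last tool handles the changing projections. For a sequence of vectors $x=(x_t)_{0\le t<2^H}$ let
\[
x_I=\sum_{t\in I}x_t,\qquad\|x\|_\cD^2=\sum_{I\in\cD}\|x_I\|^2 .
\]
For a sequence of matrices $R(t)$ let $\partial_IR=R(\min I)-R(\min I^+)$, where $I^+$ is the dyadic parent of $I$. For the whole interval $I_0$ let $\partial_{I_0}R=0$. Then
\begin{equation}\label{eq:telescope}
R(t)=R(0)+\sum_{I\ni t}\partial_IR .
\end{equation}

\begin{lemma}[dyadic bounds]\label{lem:dyadic}
Let $P(t)$ be orthogonal projections with decreasing ranges and $P(0)=\Id$.
\begin{enumerate}
\item[(a)] Every sequence $x$ satisfies $\|(P(t)x_t)_t\|_\cD\le(H+1)\|x\|_\cD$.
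\item[(b)] Suppose that the $P(t)$ act on $\R^d$ and have corank at most $u\le d/2$. Let $R(t)=d\,P(t)/\rank P(t)$. Then $\tr\partial_IR=0$ for all $I$, $\sum_I\|\partial_IR\|_F^2\le12Hu$, and $\sum_I\|(\partial_IR)a\|^2\le5H\|a\|^2$ for all $a\in\R^d$.
\end{enumerate}
\end{lemma}

This is also proved in Appendix~\ref{app}.

\subsection{Proof overview of Theorem~\ref{thm:monitor}}

Fix the randomness of the caller. The \emph{transcript} is the sequence of coin outcomes. It determines all calls, all corrections, the subspaces $U_j$ and the vectors $p_j$ and $q_{j,h}$, as objects in $\R^n$. The matrices influence these objects only through the coins.

Let $\Pi_j$ be the orthogonal projection of $\R^n$ onto $U_j^\perp$. Let $\cost_j$ be the sum of $\|\Pi_jp_j\|^2$ over the tests fired so far, each term evaluated when its test began. These quantities are determined by the transcript, although the monitor cannot compute them.

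We analyze a \emph{guarded execution}, which does the following before every test.
\begin{enumerate}
\item It stops if $\|\Pi_jp_j\|^2>K$ or $\cost_j>Lr_j$ for some $j$.
\item Let $\Delta$ be the maximum over $j$ of the distortion of $A_j$ on $U_j+\mathrm{span}(p_j,v)$. It tosses a \emph{guard coin} with logit $20H^2(\Delta-1/5)$, and stops if the coin succeeds. Guard coins are part of the transcript.
\item It multiplies the logits of the test coin and its insertion coins by $\chi(\Delta)$. Here $\chi$ is $1$ on $[0,1/4]$, is $0$ on $[1/2,\infty)$, and is linear in between.
\end{enumerate}
There are $e^{O(H)}$ coins in any execution. Couple the real and guarded executions by using the same matrices and the same uniform variables for their common coins. They agree until rule 1 or rule 2 stops the guarded one, or a test has $\Delta>1/4$. We show that w.o.p.\ none of this happens and the guarded execution is correct.

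Call a coin \emph{faithful} unless it succeeds with logit at most $-H^2$ or fails with logit at least $H^2$. Section~\ref{sec:with} is deterministic and uses the following assumption.

\begin{assumption}\label{ass}
All coins are faithful, and $\dim U_j\lesssim r_j$ for all $j$ at the end of the guarded execution. For all $j$, and all subspaces $W$ with $\dim W\le d/1000$ and $n\times n$ matrices $Q$ that are used in Section~\ref{sec:with},
\begin{align}
&A_j\text{ has distortion at most }1/10\text{ on }W,\tag{A1}\label{A1}\\
&|\tr(A_jQA_j^\top)-\tr Q|\lesssim\sqrt{r_j}\,\|Q\|_F,\tag{A2}\label{A2}\\
&\|A_jQA_j^\top-\tfrac{\tr Q}{d}\Id\|_F\lesssim\|Q\|_F .\tag{A3}\label{A3}
\end{align}
\end{assumption}

Section~\ref{sec:with} uses $e^{O(H)}$ subspaces and matrices, all determined by the transcript. Under the assumption these subspaces have dimension at most $\dim U_0+2\le d/1000$. Section~\ref{sec:removing} shows that the assumption holds w.o.p.\ for any such family.

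\subsection{Correctness under the assumption}\label{sec:with}

We identify a correction with its clock value, and write $U_j(t),P_j(t),\Pi_j(t)$ for the state at clock value $t$. After the execution ends, the subspaces stay constant. A set $\cC$ of corrections of level $j$ is \emph{initial} if, with each correction, it contains all earlier ones of the same level and key. For $t\in\cC$ let $\rho_t=\Pi_j(t)v_t$. Let $\rho^h$ be the sequence that equals $\rho_t$ when $t\in\cC$ and $h_t=h$, and is $0$ otherwise. Define
\[
X(\cC)^2=\sum_h\|\rho^h\|_\cD^2 .
\]
We apply the next lemma only to the $e^{O(H)}$ initial sets named in the proof of Lemma~\ref{lem:correct}.

\begin{lemma}[mistake bound]\label{lem:mistakes}
Under Assumption~\ref{ass}, an initial set $\cC$ of level $j$ satisfies
\[
|\cC|\lesssim r_j/\alpha^2\qquad\text{and}\qquad\eta^2X(\cC)^2\lesssim r_j .
\]
If all its corrections have the same key, then also $\eta^2X(\cC)^2\lesssim1$.
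\end{lemma}

\begin{proof}
Write $X=X(\cC)$. Let $D_t=\est_j(h_t,v_t)-\est_{j-1}(h_t,v_t)$, evaluated at clock value $t$. We bound $\sum_{t\in\cC}D_t$ from both sides.

\emph{Lower bound.} The guard coins are faithful, so every test was run with $\Delta<1/4$ and an unchanged logit. The test coins are faithful too, so $D_t\ge\langle q_{j,h_t},v_t\rangle_j+\delta$.

Let $\phi_t=P_j(t)A_jv_t$, and define $\phi^h$ in the same way as $\rho^h$. For $s<t$ we have $P_j(s)P_j(t)=P_j(t)$. Hence at clock value $t$ we have $\langle v_s,v_t\rangle_j=\langle\phi_s,\phi_t\rangle$. Since $\cC$ is initial,
\[
\sum_{t\in\cC}\langle q_{j,h_t},v_t\rangle_j
=\eta\sum_{\substack{s<t\text{ in }\cC\\h_s=h_t}}\nu(s,t)\langle\phi_s,\phi_t\rangle
=\frac\eta2\Bigl(\sum_h\|\phi^h\|_\cD^2-(H+1)\sum_{t\in\cC}\|\phi_t\|^2\Bigr).
\]
As $\|\phi_t\|^2\le2$ and $\eta(H+1)=\delta/2$, we obtain $\sum D_t\ge\frac\delta2|\cC|+\frac\eta2\sum_h\|\phi^h\|_\cD^2$.

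Write $\phi_t=A_j\bar v_t$ with $\bar v_t\in v_t+U_j(t)$, and define the sequences $\bar v^h$ and $v^h$ as before. The sum $\bar v^h_I$ lies in the span of $v_I^h$ and the final $U_j$. This span is determined by the transcript, so \eqref{A1} gives $\|\bar v^h\|_\cD\le2\|\phi^h\|_\cD$. Also $\rho_t=\Pi_j(t)\bar v_t$, so Lemma~\ref{lem:dyadic}(a) gives $\|\rho^h\|_\cD\le(H+1)\|\bar v^h\|_\cD$. Therefore
\begin{equation}\label{eq:lower}
\delta|\cC|+\eta X^2\lesssim\sum_{t\in\cC}D_t .
\end{equation}

\emph{Upper bound.} Let $Q_I=\sum_h\rho^h_Ie_h^\top$, so that $\sum_I\|Q_I\|_F^2=X^2$. Fix $i\in\{j-1,j\}$ and let $R(t)=c_i(t)P_i(t)$. Since $v_t-\rho_t\in U_j(t)\subseteq U_i(t)$, we have $\est_i(h_t,v_t)=(A_ie_{h_t})^\top R(t)A_i\rho_t$. By \eqref{eq:telescope},
\begin{equation}\label{eq:expand}
\sum_{t\in\cC}\est_i(h_t,v_t)=\tr(A_iQ_{I_0}A_i^\top)+\sum_I\tr\bigl(\partial_IR\cdot A_iQ_IA_i^\top\bigr).
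\end{equation}
By \eqref{A2}, the first term differs from $\tr Q_{I_0}$ by $\lesssim\sqrt{r_i}\,X$. Each $\partial_IR$ has trace zero, so in the sum we may subtract $\frac{\tr Q_I}{d}\Id$ from $A_iQ_IA_i^\top$. Then \eqref{A3}, Cauchy--Schwarz and Lemma~\ref{lem:dyadic}(b) bound the sum in absolute value by $\lesssim\sqrt{\dim U_i}\,X\lesssim\sqrt{r_i}\,X$. The term $\tr Q_{I_0}$ is the same for both values of $i$, so it cancels in the difference:
\[
\sum_{t\in\cC}D_t\lesssim\sqrt{r_j}\,X .
\]
Together with \eqref{eq:lower} this gives $\eta X\lesssim\sqrt{r_j}$, and then $|\cC|\lesssim r_j/(\delta\eta)\lesssim r_j/\alpha^2$.

If $\cC$ has a single key $h$, put $a=A_ie_h$. The right side of \eqref{eq:expand} is then
\[
\langle a,A_i\rho^h_{I_0}\rangle+\sum_I\langle(\partial_IR)a,A_i\rho_I^h\rangle .
\]
By Lemma~\ref{lem:dyadic}(b), and \eqref{A1} for the lines through $e_h$ and the $\rho^h_I$, its absolute value is $\lesssim X$. Now \eqref{eq:lower} gives $\eta X\lesssim1$.
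\end{proof}

\begin{lemma}\label{lem:correct}
Under Assumption~\ref{ass}, the guarded execution is not stopped, does not abort, and has $\Delta\le1/10$ throughout. It makes at most $d^2$ corrections, and all its answers are correct.
\end{lemma}

\begin{proof}
We first bound the learned vectors. Let $\cC_{h,t}$ consist of the corrections of level $j$ and key $h$ before clock value $t$, and let $\rho^h$ be its sequence. At that clock value $\Pi_jq_{j,h}=\eta\,\Pi_j\sum_{I\ni t}\rho_I^h$, so
\[
\|\Pi_jq_{j,h}\|^2\le(H+1)\,\eta^2X(\cC_{h,t})^2 .
\]
Let $\omega_{j,h}$ be the maximum of the left side over the execution, first attained at $t(h)$. Apply Lemma~\ref{lem:mistakes} to each $\cC_{h,t(h)}$, and to their union over $h$. These initial sets are determined by the transcript, and $X^2$ is additive over keys. We get
\[
\omega_{j,h}\lesssim1\qquad\text{and}\qquad\sum_h\omega_{j,h}\lesssim r_j .
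\]
In particular $\|\Pi_jp_j\|^2\lesssim1$ in every test, which is below $K$.

Lemma~\ref{lem:mistakes}, applied to all corrections of level $j$, bounds their number by $\lesssim r_j/\alpha^2$. Only corrections of levels $j$ and $j+1$ add to $\cost_j$, and each adds $\lesssim1$. The answers $\top$ add at most $4\Lambda$ to $\cost_0$, and at most $\lambda\sum_h\omega_{j,h}$ to $\cost_j$ for $j\ge1$. By \eqref{eq:params},
\[
\cost_j\lesssim(\lambda+\alpha^{-2})\,r_j+\Lambda\cdot\mathbf 1\{j=0\}\le2Lr_j/K^2 .
\]
So rule 1 never applies. By \eqref{A1} we always have $\Delta\le1/10$, so a faithful guard coin never succeeds. The total number of corrections is $\lesssim r_0/\alpha^2\le d^2/K^3$, hence at most $d^2$. The clock therefore stays below $2^H-1$. Since also $\dim U_0\le d/2$, there is no abort.

When a call reaches Step 2, all tests of Step 1 have failed to fire in the current state. By faithfulness,
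\[
|\est_j(h,v)-\est_{j-1}(h,v)-\langle q_{j,h},v\rangle_j|\le3\delta\qquad(1\le j\le J).
\]
Summing over $j$, the quantity tested in Step 2 is within $3J\delta$ of $\est_J(h,v)=\langle A_Je_h,A_Jv\rangle$. By \eqref{A2} with $Q=ve_h^\top$, the latter differs from $v[h]$ by $\lesssim\alpha/\sqrt K$, hence by at most $\delta$. The coin of Step 2 adds an uncertainty of $\delta$. The total is $(3J+2)\delta<\alpha$.
\end{proof}

\subsection{Removing the assumption}\label{sec:removing}

We start with the gradients of the logits. Consider one test with $\Delta\le1/2$, and one level $j$. Write $A=A_j$ and $p=p_j$. For $x\in\{p,v\}$ let $\bar x$ minimize $\|A\bar x\|$ over $x+U_j$. Then $A\bar x=P_jAx$, and the three norms $\|A\bar x\|$, $\|\bar x\|$ and $\|\Pi_jx\|$ are within a factor $3$ of each other. When $A$ varies, $\bar p$ and $\bar v$ move in directions in $U_j$, and $AU_j$ is orthogonal to $A\bar p$ and $A\bar v$. Hence
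\begin{equation}\label{eq:grad}
\nabla_{A}\langle p,v\rangle_j=(A\bar p)\bar v^\top+(A\bar v)\bar p^\top .
\end{equation}
By rule 1, the test and insertion logits and their gradients are at most $e^{O(H)}$ in magnitude on $\{\Delta\le1/2\}$. The function $\Delta$ is $1$-Lipschitz in the matrices. So, with the factor $\chi(\Delta)$, all logits are globally $e^{O(H)}$-Lipschitz. The same then holds for the log-probability of every transcript.

Let $G_j$ be the score of the guarded execution with respect to $A_j$.

\begin{lemma}[score bound]\label{lem:score}
For almost every fixed value of the matrices, w.o.p.\ over the coins, all coins are faithful and for all $j$,
\[
\|G_j\|_F\lesssim\frac dK\sqrt{r_j},\qquad\|G_j\|\lesssim\frac dK,\qquad\dim U_j\lesssim r_j .
\]
\end{lemma}

\begin{proof}
Fix matrices at which all of the finitely many possible logits are differentiable. W.o.p.\ all coins are faithful, and then every test is run with $\Delta<1/4$, where $\chi$ is locally constant. We cut all sums below just before the first test that is run with $\Delta\ge1/4$. This w.o.p.\ changes nothing, and it makes the bounds on single terms hold surely.

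Fix $j$ and write $A=A_j$. In this proof $t$ indexes all tests, whether they fire or not. Let $b_t$ indicate firing, let $\pi_t$ be its probability, and let $w_t=\langle p_j,p_j\rangle_j$. Rule 1 and \eqref{eq:params} give
\[
w_t\le2K\le4Lr_j\qquad\text{and}\qquad\sum_tb_tw_t\le2(Lr_j+K)\le6Lr_j .
\]
We split \eqref{eq:score} by the type of coin.

\emph{Test coins, Frobenius norm.} These contribute $(H^2/\delta)\sum(b_t-\pi_t)Z_t$, where $Z_t$ is given by \eqref{eq:grad} and $\|Z_t\|_F^2=O(w_t)$. Lemma~\ref{lem:mart}(a) gives $\sum\pi_tw_t\lesssim Lr_j$. By Lemma~\ref{lem:mart}(b), the contribution has Frobenius norm $\lesssim\sqrt{Lr_j}/\alpha=(d/K)\sqrt{r_j}$. If $r_j<1$, this also gives the required bound on the operator norm.

\emph{Test coins, operator norm.} Suppose that $r_j\ge1$. Let $\hat p_t=\bar p/\|A\bar p\|$ and $\hat v_t=\bar v/\|A\bar v\|$, with $0/0=0$. Let $Y_t=\hat p_t\hat p_t^\top+\hat v_t\hat v_t^\top$. Then $\|Y_t\|\le4$ and $\|AY_tA^\top\|\le2$, and \eqref{eq:grad} gives
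\begin{equation}\label{eq:var}
Z_t^\top Z_t\preceq4w_tY_t,\qquad Z_tZ_t^\top\preceq8w_t\,AY_tA^\top .
\end{equation}
Let $b_t'$ indicate that test $t$ fires and its insertion coin of level $j$ succeeds. Since $w_t+1\le L$, the conditional mean of $b'_t$ is at least $\pi_tw_t/(2L)$.

If $b_t'=1$, then $\hat p_t$ and $\hat v_t$ belong to $U_j$ from then on. In every test, $A\hat p_t$ and $A\hat v_t$ are orthogonal to the current $AU_j$. So the nonzero vectors $A\hat p_t$ with $b_t'=1$ are orthonormal, and so are the nonzero vectors $A\hat v_t$ with $b'_t=1$. It follows that $\|\sum b'_tAY_tA^\top\|\le2$.

Apart from those of the last test, these vectors $\hat p_t,\hat v_t$ lie in the subspace $U_j$ of the last test, on which $A$ has distortion below $1/4$. Hence also $\|\sum b_t'Y_t\|\le2(4/3)^2+4$. Lemma~\ref{lem:mart}(a), applied to the bits $b'_t$, now gives
\[
\Bigl\|\sum_t\pi_tw_tY_t\Bigr\|\lesssim L\qquad\text{and}\qquad\Bigl\|\sum_t\pi_tw_tAY_tA^\top\Bigr\|\lesssim L .
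\]
By \eqref{eq:var} and Lemma~\ref{lem:mart}(b), the test coins contribute $\lesssim\sqrt L/\alpha=d/K$ in operator norm.

\emph{Insertion coins.} Only those of level $j$ depend on $A_j$, and they exist only if $r_j\ge1$. Their success probabilities sum to at most $\sum b_t(w_t+2^{-H})/L\le7r_j$. The gradient of such a logit is $2(A\bar p)\bar p^\top/(w_t+2^{-H})$, which has Frobenius norm $O(1)$. So by Lemma~\ref{lem:mart}, these coins contribute $\lesssim\sqrt{r_j}$ in Frobenius norm, and $\lesssim r_j$ of them succeed. Summing over the levels $i\ge j$ gives $\dim U_j\lesssim r_j$.

\emph{Guard coins.} At most one succeeds, so by Lemma~\ref{lem:mart}(a) their probabilities sum to $\lesssim1$. Their logits are $20H^2$-Lipschitz, so they contribute $\lesssim1$ in Frobenius norm.

Both $\sqrt{r_j}$ and $1$ are at most $(d/K)\min\{1,\sqrt{r_j}\}$, by the definition of $r_j$ and \eqref{eq:params}. The lemma follows.
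\end{proof}

\begin{lemma}\label{lem:ass}
For any family of $e^{O(H)}$ subspaces and matrices determined by the transcript, Assumption~\ref{ass} holds w.o.p.
\end{lemma}

\begin{proof}
The claims about the coins and $\dim U_j$ are in Lemma~\ref{lem:score}. Apply Lemma~\ref{lem:decouple} to $(A_0,\dots,A_J)$ and the transcript, with $\gamma=1/d$ and the norm
\[
\|(E_0,\dots,E_J)\|_*=\max_j\max\bigl\{200\|E_j\|,\ 2\|E_j\|_F/\sqrt{r_j}\bigr\}.
\]
By Lemma~\ref{lem:score}, w.o.p.\ $\|(G_j/d)_j\|_*\lesssim1/K$. So $A_j=A_j^\circ+E_j$, where the $A_j^\circ$ are Gaussian and independent of the transcript, and w.o.p.
\[
\|E_j\|\le1/100\qquad\text{and}\qquad\|E_j\|_F\le\sqrt{r_j}.
\]

Condition on the transcript, which fixes the family, and drop the index $j$. W.o.p.\ $A^\circ$ has distortion at most $1/20$ on each $W$, which gives \eqref{A1}. For each $Q$, Hanson--Wright gives the following w.o.p.
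\begin{itemize}
\item $|\tr(A^\circ QA^{\circ\top})-\tr Q|\lesssim\|Q\|_F/\sqrt d\le\sqrt{r_j}\,\|Q\|_F$.
\item Each of the $d^2$ entries of $A^\circ QA^{\circ\top}-\frac{\tr Q}d\Id$ has magnitude $\lesssim\|Q\|_F/d$.
\item Both $\|A^\circ Q\|_F$ and $\|QA^{\circ\top}\|_F$ are at most $2\|Q\|_F$.
\end{itemize}
The difference $AQA^\top-A^\circ QA^{\circ\top}=EQA^{\circ\top}+A^\circ QE^\top+EQE^\top$ therefore has trace at most $5\|E\|_F\|Q\|_F$ in magnitude, and Frobenius norm at most $5\|E\|\,\|Q\|_F$. This proves \eqref{A2} and \eqref{A3}.
\end{proof}

Lemmas~\ref{lem:correct} and~\ref{lem:ass}, with the coupling of the two executions, prove Theorem~\ref{thm:monitor}.

\section{Proofs for the heavy hitters estimator}

Give the monitor a separate random tape for each stage of each query. A stage is \emph{active} if running its Step 3 would fire at least one test. This is determined before its gate coin is tossed. A gate coin is \emph{right} unless it fails with $\|x\|^2\le3k\theta^2$ or succeeds with $\|x\|^2>3.2k\theta^2$.

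\begin{lemma}\label{lem:gate}
W.o.p.\ all gate coins are right until $N$ active stages have been run.
\end{lemma}

\begin{proof}
Fix all randomness other than $B$ and the gate coins. Running a stage that is not active has the same effect as skipping it. So every vector $x$ presented to the gate, in active and inactive stages alike, is determined by the outcomes $Y$ of the gate coins of active stages. We cut $Y$ when the $N$th active stage is run, and omit the coins with $x=0$, which always succeed.

Modify the logits by replacing $\|Bx\|$ with $\max\{\|Bx\|,\|x\|/2\}$. They become $200H^2$-Lipschitz in $B$. At most $N$ coins of $Y$ succeed, so by Lemma~\ref{lem:mart} the score of $Y$ w.o.p.\ has Frobenius norm $\lesssim\sqrt N$. Since $B$ has at least $K\sqrt N$ rows, Lemma~\ref{lem:decouple} gives a Gaussian matrix $B^\circ$, independent of $Y$, with $\|B-B^\circ\|_F\le10^{-3}$ w.o.p.

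Hence w.o.p.\ $\|Bx\|\in(1\pm0.002)\|x\|$ for all the vectors $x$, and the modification has no effect. Since $\frac12\ln\frac{3.1}{3}$ and $\frac12\ln\frac{3.2}{3.1}$ exceed $0.015$, every faithful gate coin is right.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The sketch has $(J+1)d+\lceil K\sqrt N\rceil$ rows, which is the stated size.

Regard the analyst, Algorithm 2 and the gate together as a caller that stops just before its first inadmissible call. By Theorem~\ref{thm:monitor}, w.o.p.\ the monitor is correct up to that call and makes at most $d^2$ corrections. Assume this event and that of Lemma~\ref{lem:gate}. Together they have probability at least $1-\beta$.

\emph{Only suspects are reported.} We show by induction over the execution that all calls are admissible and all gate coins are right, as long as the loads are respected. A stage that is run has $\|x\|^2\le3.2k\theta^2$, so the vectors in its calls have norm at most $1$. An answer $\top$ implies $\sigma x[h]>0.9\theta$, and an answer $\bot$ implies $\sigma x[h]<1.1\theta$.

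So a key gets at most one $\top$ per stage, and the update decreases $|v[h]-\hat v[h]|$. In particular $|x[h]|\le|v[h]|$ at all times. As $x$ and $v$ differ in at most $4k$ entries, a key that gets $\top$ satisfies
\[
v[h]^2>0.81\theta^2>\frac{\|x\|^2}{4k}\ge\frac{\tail_{4k}(v)^2}{4k}.
\]
It is therefore a suspect. It follows that there are at most $S\lambda$ answers $\top$ per key and $S\Lambda$ in all. An active stage that is run contains a $\top$ or a correction, so at most $S\mu+d^2<N$ active stages are run. This completes the induction.

\emph{Accuracy.} Let $a=\max\{\tail_k(v)/\sqrt k,1/M\}$. We claim that every stage with $\theta\ge a/1.21$ is run and ends with $\|v-\hat v\|_\infty\le1.1\theta$. By induction it starts with $\|x\|_\infty\le1.21\theta$. Separating the $k$ largest entries of $v$ from the others,
\begin{equation}\label{eq:residual}
\|x\|^2\le k(1.21\theta)^2+\tail_k(v)^2\le2k(1.21\theta)^2<3k\theta^2 .
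\end{equation}
Every key in $\supp(\hat v)$ has $|v[h]|>0.99\theta>0.8a$, and there are fewer than $3k$ such keys. So the stage is run. Afterwards the error is at most $0.21\theta$ on updated keys, and at most $1.1\theta$ on the others. This proves the claim.

The last of these stages has $1.1\theta<a$, and later stages do not increase any error. If there is no such stage, then $\|v\|_\infty\le M<a$ from the start.

\emph{Normalized queries.} Drop $B$ and the gate, and run exactly the stages with $\theta\ge a_0/1.21$, where $a_0=\max\{0.99/\sqrt k,1/M\}\le a$. Since $\tail_k(v)^2\le1.041ka_0^2$, the bound \eqref{eq:residual} holds with $2.041$ in place of $2$, and is still below $3k\theta^2$. The support still has fewer than $3k$ keys. Both parts of the argument therefore go through as one induction, with $a_0$ in place of $a$.
\end{proof}

\section{Matching Attacks}

\begin{theorem}\label{thm:lower}
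Let $1\le\lambda\le\mu\le\Lambda\le8k\mu$ and $n\ge(2k\Lambda)^{C}$ for a sufficiently large constant $C$. Consider any distribution over $d\times n$ matrices and any estimator. Suppose that, against every analyst that makes at most $\mu$ queries with loads at most $(\lambda,\Lambda,\mu)$, all reported sets are correct with probability at least $0.9$. Then
\[
d=\Omega\Bigl(k+\sqrt{k\lambda}+\frac{(k\Lambda)^{1/3}}{\log^4n}+\sqrt\mu\Bigr).
\]
The first three terms need only normalized queries. All queries have entries $O(1)$ and tail norm $\Theta(1)$.
\end{theorem}

We may assume that $d\le k+\Lambda$. Each analyst below has the stated properties with probability $1-o(1)$ as $n$ grows, and could stop before violating them. So with probability at least $0.89$ the properties hold and all answers are correct. By averaging, we fix the matrix $A$ and the coins of the estimator so that this remains true. We may also assume that $A$ has orthonormal rows.

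For $y\sim N(0,\Id_d)$, an independent $w$ uniform in $[0,W]$, a vector $s$ and a bounded function $f$, differentiating the Gaussian density in $w$ gives
\begin{equation}\label{eq:gain}
\E\bigl[f(y+ws)\langle y,s\rangle\bigr]=\frac{\E f(y+Ws)-\E f(y)}{W}.
\end{equation}
This is the form in which we use the gain lemmas of~\cite{CNSS,ACS,CS}.

\subsection{The terms $k$, $\sqrt{k\lambda}$ and $\sqrt\mu$}

Let $z_1,z_2,\dots\sim N(0,\Id_n/n)$ be independent, and write $\tilde x=\sqrt n\,Ax$. Then $\tilde z_t\sim N(0,\Id_d)$. If $s$ is $e_h$ for a uniformly random key $h$, or is uniform in $\{\pm1/\sqrt n\}^n$, then $\E\|\tilde s\|^2=d$.

Query $we_h+z_1$, with $h$ random and $w$ uniform in $\{0,2/\sqrt k\}$. A correct answer reveals $w$. The two sketch distributions have expected total variation distance $O(\sqrt{d/k})$, so $d=\Omega(k)$.

The next two attacks have $T$ rounds each.
\begin{itemize}
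\item In the first, $T=\lambda$, $W=2/\sqrt k$, and $s_1=e_h$ for a random $h$. Query $t$ is $w_ts_t+z_t$. Let $a_t\in\{0,1\}$ indicate that $h$ is reported.
\item In the second, $T=\mu$, $W=10$, and $s_1$ is uniform in $\{\pm1/\sqrt n\}^n$. Query $t$ is $w_ts_t+z_t+(2/\sqrt k)e_t$. Let $a_t$ indicate that key $t$ is not reported.
\end{itemize}
The weight $w_t$ is $0$, is $W$, or is uniform in $[0,W]$, each with probability $1/3$. In the third case set $s_{t+1}=s_t-\varepsilon a_tz_t$, where $\varepsilon=10^{-3}/\sqrt T$. Otherwise set $s_{t+1}=s_t$.

Since $n$ is large, with probability $1-o(1)$ the vectors $s_1,z_1,\dots,z_T$ are nearly orthonormal, $\|s_t-s_1\|\le0.002$, and all entries of $z_t$ and $s_t-s_1$ are at most $n^{-1/3}$ in magnitude. Then the queries of the first attack are normalized, and only $h$ can be a suspect. In the second attack the tail norm is $\sqrt{1+w_t^2}\pm0.03$, and only key $t$ can be a suspect. In both, correctness forces $a_t=0$ when $w_t=0$, and $a_t=1$ when $w_t=W$.

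Hence $\E[a_t\mid w_t=W]-\E[a_t\mid w_t=0]\ge1-3\cdot0.11\ge1/2$. Applying \eqref{eq:gain} conditionally on the past and then averaging,
\[
\E\|\tilde s_{t+1}\|^2\le\E\|\tilde s_t\|^2-\frac{\varepsilon}{3W}+\varepsilon^2d .
\]
Summing over $t$ gives $\varepsilon T/(3W)\le2d$. So $d=\Omega(\sqrt T/W)$, which is $\Omega(\sqrt{k\lambda})$ and $\Omega(\sqrt\mu)$ respectively.

\subsection{The cubic attack}\label{sec:cubic}

Since $d=\Omega(k)$, we may assume that $\Lambda\ge k^2$, and add rows so that $d\ge k$. Set
\[
\ell=\lceil\ln n\rceil,\qquad D=d\ell^4,\qquad\varepsilon=\frac1{\ell^2\sqrt{D\Lambda}},\qquad W=\frac2{\sqrt k}.
\]
Let $S_1,\dots,S_\mu$ be disjoint sets of $s=\min\{k,\lfloor\Lambda/\mu\rfloor\}$ keys each. Then $\Lambda/8\le s\mu\le\Lambda$.

\paragraph{Attack description.} The analyst keeps an $n\times D$ matrix $F_t$, where $F_1$ has i.i.d.\ $N(0,1/(nD))$ entries. In round $t$ it draws $g_t\sim N(0,\Id_D)$ and queries
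\[
F_tg_t+\sum_{h\in S_t}w_he_h .
\]
Each key of $S_t$ independently gets one of four equally likely types. The first has $w_h=0$ and the second has $w_h=W$. The other two, \emph{idle} and \emph{live}, have $w_h$ uniform in $[0,W]$. For a live key let $a_h=1$ if it is reported and $a_h=-1$ if it is not. For all other keys let $a_h=0$. The update is
\[
F_{t+1}=F_t+\varepsilon\Bigl(\sum_{h\in S_t}a_he_h\Bigr)g_t^\top .
\]

With probability $1-o(1)$, every $F_1g_t$ has norm $1\pm o(1)$ and entries of magnitude at most $n^{-1/3}$, and $|\langle g_t,g_{t'}\rangle|\le\ell\sqrt D$ for all $t\ne t'$. Then $(F_t-F_1)g_t$ has at most $\Lambda$ nonzero entries, each of magnitude at most $1/(\ell\sqrt\Lambda)$. So query $t$ is normalized and its suspects lie in $S_t$. A key with $w_h=W$ is heavy, and a key with $w_h=0$ is not a suspect. The loads are at most $(1,\Lambda,\mu)$.

\paragraph{Analysis.} The potential is $\ln\det\Sigma_t$, where $\Sigma_t=AF_tF_t^\top A^\top$. Condition on the past, including $F_t$, and write $\E_t$ for the conditional expectation. Let
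\[
y=\Sigma_t^{-1/2}AF_tg_t,\qquad u_h=\Sigma_t^{-1/2}Ae_h,\qquad u=\varepsilon\sum_{h\in S_t}a_hu_h,\qquad x=\langle u,y\rangle .
\]
Then $y\sim N(0,\Id_d)$, and $\zeta=\|g_t\|^2-\|y\|^2$ is an independent chi-square variable with $D-d$ degrees of freedom. We have
\[
\Sigma_t^{-1/2}\Sigma_{t+1}\Sigma_t^{-1/2}=(\Id+uy^\top)(\Id+yu^\top)+\zeta uu^\top,
\]
and hence
\begin{equation}\label{eq:ratio}
\Gamma:=\frac{\det\Sigma_{t+1}}{\det\Sigma_t}=(1+x)^2+\zeta\|u\|^2\ge\frac{\zeta}{\zeta+\|y\|^2}.
\end{equation}
The inequality uses $\|u\|^2\ge x^2/\|y\|^2$ and minimizes over $x$. So $\Sigma_t$ stays invertible almost surely. Also, the negative part of $\ln\Gamma$ is at most $\|y\|^2/\zeta$, which has second moment $o(1)$.

The answer is a function of the past and of $y+\sum w_hu_h$. Applying \eqref{eq:gain} to one key at a time,
\[
\E_tx=\frac{\varepsilon}{2W}\sum_{h\in S_t}\Bigl({\Pr}_t[h\text{ reported}\mid w_h=W]-{\Pr}_t[h\text{ reported}\mid w_h=0]\Bigr).
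\]
Thus always $\E_tx\le\varepsilon k^{3/2}=o(1)$. After averaging over the past, each difference is at least $1-4\cdot0.11\ge1/2$. So $\E x\ge\varepsilon s/(4W)$.

\begin{claim}
$\E_t\ln\Gamma\ge2\,\E_tx-1/n$.
\end{claim}

\begin{proof}
Let $b^2=\varepsilon^2\sum_{h\in S_t}\|u_h\|^2$, which is determined by the past.

Suppose that $b\le1/(\ell\sqrt k)$. Except with probability $n^{-\omega(1)}$, we have $\zeta\ge4\|y\|^2$ and
\[
|x|\le\varepsilon\sum_h|\langle u_h,y\rangle|\le\ell\sqrt s\,b\le1 .
\]
Then $\Gamma\ge1+2x+5x^2\ge e^{2x}$. Both $x$ and the negative part of $\ln\Gamma$ have bounded second moments. So by Cauchy--Schwarz the exceptional event costs at most $1/n$.

Suppose that $b>1/(\ell\sqrt k)$. By symmetry, with probability at least $1/2$ the idle and live keys together carry at least half of $b^2$. Condition on this set of keys, on $g_t$ and on all weights, which fixes the answer. The remaining choice between idle and live makes $u=u'+Z$, where $u'$ is fixed and $Z$ is a Rademacher sum with $\E\|Z\|^2\ge b^2/8$.

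As $\E\|Z\|^4\le3(\E\|Z\|^2)^2$, the Paley--Zygmund inequality gives $\|Z\|^2\ge b^2/16$ with probability at least $1/12$. At least one of $\|u'+Z\|$ and $\|u'-Z\|$ is at least $\|Z\|$. So with probability at least $1/48-o(1)$ we have $\|u\|^2\ge b^2/16$ and $\zeta\ge D/2$, and then $\Gamma\ge\ell^2/32$. By \eqref{eq:ratio}, $\E_t\ln\Gamma=\Omega(1)$, which exceeds $2\,\E_tx$.
\end{proof}

The matrix $nD\,\Sigma_1$ is Wishart, so its determinant is a product of chi-square variables with $D,\dots,D-d+1$ degrees of freedom. This gives $\E\ln\det\Sigma_1\ge-d\ln(2n)$. Also $\E\|F_{\mu+1}\|_F^2\le2+2\varepsilon^2D\Lambda\le4$, so $\E\ln\det\Sigma_{\mu+1}\le d\ln4$. Summing the claim over the rounds,
\[
d\ln(8n)+1\ge\frac{\varepsilon s\mu}{2W}\ge\frac{1}{32\ell^4}\sqrt{\frac{k\Lambda}{d}} .
\]
Hence $d^3=\Omega(k\Lambda/\ell^{10})$. This completes the proof of Theorem~\ref{thm:lower}.

\appendix
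\section{Proofs of Lemmas~\ref{lem:decouple} and~\ref{lem:dyadic}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:decouple}]
It suffices to couple, for each $y$, the law of $X$ given $Y=y$ with $N(0,\gamma\,\Id)$ so that the inequality holds. The conditional law of $X^\circ$ is then the same for all $y$, which is the claimed independence.

Fix $y$ and write $V=V_y$. The conditional density of $X$ is proportional to $\exp(-\|x\|^2/(2\gamma)+V(x))$. Suppose first that $V$ is smooth with bounded first and second derivatives. This density is invariant for the Langevin diffusion
\[
dX_s=\bigl(-X_s+\gamma\nabla V(X_s)\bigr)\,ds+\sqrt{2\gamma}\,dB_s ,
\]
where $B_s$ is a standard Brownian motion. For the stationary solution on $(-\infty,0]$, variation of constants gives
\[
X_0=\int_{-\infty}^0e^s\,\gamma\nabla V(X_s)\,ds+\sqrt{2\gamma}\int_{-\infty}^0e^s\,dB_s .
\]
The second term has law $N(0,\gamma\,\Id)$, and we take it as $X^\circ$. The first is an average, with weights $e^s\,ds$ of total mass $1$, of variables distributed as $\gamma\nabla V(X_0)$. Jensen's inequality gives the claim.

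For a general Lipschitz $V$, apply this to mollifications of $V$. They converge uniformly to $V$, and their gradients converge to $\nabla V$ boundedly and almost everywhere. So the conditional laws converge in total variation, and the right sides of the inequality converge. The couplings are tight. Since $\Phi$ is continuous and nonnegative, any weak limit of them satisfies the inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dyadic}]
Among the intervals $I$ of one length, the nonzero $\partial_IP$ are increments of $P$ over non-overlapping time ranges. So they are negatives of orthogonal projections with mutually orthogonal ranges.

(a) For $I\in\cD$,
\[
\sum_{t\in I}P(t)x_t=P(\min I)\,x_I+\sum_{I'\subsetneq I}(\partial_{I'}P)\,x_{I'} .
\]
Group the terms by length. There are at most $H+1$ groups, and the terms in each group are orthogonal. So the squared norm is at most $(H+1)\sum_{I'\subseteq I}\|x_{I'}\|^2$. Now sum over $I$, and note that each $I'$ lies in at most $H+1$ intervals.

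(b) Every $R(t)$ has trace $d$, so the increments have trace $0$. The factor $c(t)=d/\rank P(t)$ is nondecreasing and lies in $[1,2]$. For $s\le t$,
\[
R(t)-R(s)=c(s)\bigl(P(t)-P(s)\bigr)+\bigl(c(t)-c(s)\bigr)P(t),
\]
and the two terms have orthogonal ranges. If the rank drops by $e$ between $s$ and $t$, then $c(t)-c(s)\le4e/d$. Hence
\begin{align*}
\|R(t)-R(s)\|_F^2&\le4e+16e^2/d\le12e,\\
\|(R(t)-R(s))a\|^2&\le4\|(P(t)-P(s))a\|^2+(c(t)-c(s))^2\|a\|^2 .
\end{align*}
Over the intervals of one length these sum to at most $12u$ and $5\|a\|^2$. Only $H$ lengths contribute.
\end{proof}

\end{document}
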